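\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\pp}[1]{(\!(#1)\!)}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Sharp rates of homogenized filters over bounded sensors]{Sharp rates of homogenized filters over bounded sensors for multiscale systems with additive correlated L\'evy noises}
\author{Claude}
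\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the worst-case error of the homogenized filter, over all Borel sensors bounded by one, for a family of slow-fast systems with additive noises. The slow part lives in $\mR^n$. It is driven by a function of a fast Ornstein--Uhlenbeck process, by symmetric bounded jumps of stable-like index $\alpha\in(0,2)$, and by the sensor noise, which enters through a matrix of rank $q$. For a stationary fast part and a suitable smooth initial density, the $L^1$ error on $\cC^2_b$ test functions has the exact order $\e^\theta$. For $\alpha\geq1$ the exponent is $\min\{1,\frac52-\frac2\alpha\}$. For $\alpha<1$ it is $\frac12\frac{\alpha}{2-\alpha}$ if $q\in\{0,n\}$, and it drops to $\frac12(\frac{\alpha}{2-\alpha})^2$ if $0<q<n$. For $\alpha<4/3$ and with one more slow variable, we also show that the exponent cannot be raised for deterministic initial values, one bounded sensor and one smooth test function.
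\end{abstract}

\maketitle

\section{Introduction}

To estimate the slow variables of a multiscale model from noisy data, one often averages out the fast variables and feeds the data to the filter of the averaged model. The known rates for this procedure require a smooth sensor. On the other hand, the filter itself makes sense for every bounded Borel sensor. Qiao \cite[Theorem 3.2]{Q} states $L^1$ convergence of the filters for L\'evy driven systems with correlated sensor noise, assuming only that the sensor is bounded, and leaves the rate open \cite[Remark 3.3]{Q}. We ask which rate is possible when a bound is all that is known about the sensor.

For a fixed $T>0$, consider the following slow-fast system on $\mR^n\times\mR^m$, with an observation process on $\mR^d$:
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dif X^\e_t=b(Z^\e_t)\dif t+\sigma\,\dif V_t+\dif L_t,\qquad X_0^\e=X_0,\\[2pt]
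\dif Z^\e_t=-\frac1\e Z^\e_t\dif t+\sqrt{2/\e}\,\dif W_t,\qquad Z_0^\e=Z_0,\\[2pt]
\dif Y^\e_t=h(X^\e_t)\dif t+\dif V_t,\qquad Y^\e_0=0.
\end{array}\right.
\end{equation}
Here $V,W$ are standard Brownian motions, and $L$ is a symmetric pure jump L\'evy process with bounded jumps, whose small jumps have an intensity comparable to $|y|^{-n-\alpha}\dif y$. The function $b$ is smooth, bounded and centered. The constant $n\times d$ matrix $\sigma$ has rank $q$, so $q=0$ is the uncorrelated case. Set
\begin{equation}\label{theta}
\theta:=\begin{cases}
\frac12\big(\frac{\alpha}{2-\alpha}\big)^2,&0<\alpha<1,\quad 0<q<n,\\[2pt]
\frac12\,\frac{\alpha}{2-\alpha},&0<\alpha<1,\quad q\in\{0,n\},\\[2pt]
\frac52-\frac2\alpha,&1\leq\alpha<\frac43,\\[2pt]
1,&\frac43\leq\alpha<2.
\end{cases}
\end{equation}

We prove that, if $Z^\e$ is stationary and $X_0$ has a smooth compactly supported density, the error of the homogenized filter is $O(\e^\theta)$ uniformly over Borel sensors with $|h|\leq1$. This holds at each time for $\cC^2_b$ test functions, and in total variation after integration in time (Theorem \ref{upper}). If moreover $X_0$ is uniform modulo a suitable lattice, both bounds are attained up to a constant (Theorem \ref{sharp}). For $\alpha<4/3$ we then add one slow variable and obtain deterministic initial values, a single sensor and a single test function for which $\theta$ cannot be raised (Theorem \ref{single}). In particular, no positive power of $\e$ is a rate for the whole class of systems in \cite{Q}; see Remark \ref{remQ}, where we also explain how one hypothesis of \cite{Q} has to be read.

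Let us compare these results with earlier work. Firstly, for diffusions with smooth coefficients and sensors, Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} obtained the rate $\e^{1/2}$ in our scaling, and Beeson, Namachchivaya and Perkowski \cite{BNP} extended it to correlated noise. Their coefficients may depend on both variables, but their sensors have eight bounded derivatives in the slow one. Over bounded sensors, the rate for \eqref{sys} is slower than $\e^{1/2}$ when $\alpha<1$ and faster when $\alpha>1$. We know of no earlier lower bound of this kind. Secondly, averaging of jump-diffusions has strong order $1/2$ \cite{Liu} and weak order $1$ \cite{ZFWL}. For \eqref{sys} the strong error is of order $\e^{1/2}$ for every $\alpha$, so the filter can converge much more slowly than the signal. Thirdly, the correlation changes the exponent, and not monotonically: for $\alpha<1$, correlation in some directions is worse than correlation in all directions or in none.

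Several tools are borrowed. Comparing filters through the joint laws of signal and observation goes back to Kleptsina, Liptser and Serebrovski \cite{KLS}, and an energy method for reduced filters appears in Zhang and Ren \cite{ZR}. We handle the rough sensor by Zvonkin's transformation \cite{Z}, in the resolvent form of Flandoli, Gubinelli and Priola \cite{FGP}. Here it is applied to each frequency band separately and averaged over the jump path. The effect behind the first line of \eqref{theta} is a form of Taylor's shear dispersion \cite{T}.

Section \ref{sec2} contains the assumptions and the filtering problems. The upper bounds are proved in Section \ref{sec3} and the lower bounds in Section \ref{sec4}. Section \ref{sec5} is a short summary.

Throughout, $C$ and $c$ are positive constants which may vary between occurrences. They may depend on $T$, $b$, the dimensions and the laws of $L$ and $X_0$, but not on $\e\in(0,1]$ or $h$.

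\section{The system and its filters}\label{sec2}

This section fixes the setting and collects what we need about the fast variable.

\subsection{The slow-fast system}

By a linear change of coordinates in $\mR^n$ and an orthogonal one in $\mR^d$, we may and do suppose that
$$
\sigma V=(V^1,\dots,V^q,0,\dots,0).
$$
Write $x=(x',x'')\in\mR^q\times\mR^{n-q}$, and likewise for the Fourier variable $k$. Put
$$
D:=\sigma^T\nabla=(\partial_1,\dots,\partial_q,0,\dots,0),\qquad D^2:=\sum_iD_i^2,\qquad\ip k:=(1+|k|^2)^{1/2}.
$$
Let $\mu$ be the standard Gaussian measure on $\mR^m$ and $\cA:=\Delta_z-z\cdot\nabla_z$.

\medskip
\noindent{\bf Assumption 1.}
\begin{itemize}
\item[($\mathbf H_b$)] $b\in\cC_b^\infty(\mR^m;\mR^n)$, $\int b\,\dif\mu=0$, and the components of $b$ are linearly independent.
\item[($\mathbf H_\nu$)] $\mE e^{ik\cdot L_t}=e^{-t\psi(k)}$ with $\psi(k)=\int(1-\cos k\cdot y)\nu(\dif y)$. The L\'evy measure $\nu$ is symmetric and has bounded support. Near the origin it has a density between two positive multiples of $|y|^{-n-\alpha}$, where $0<\alpha<2$.
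\item[($\mathbf H_0$)] $X_0$ has a density $p_0\in\cC_c^\infty(\mR^n)$, $Z_0$ has the law $\mu$, and $X_0,Z_0,V,W,L$ are independent.
\end{itemize}
\medskip

Thus $1+\psi(k)\asymp\ip k^\alpha$. We denote the generator of $L$ by $\cL_0$. A \emph{sensor} is a Borel map $h:\mR^n\to\mR^d$ with $|h|\leq1$. The homogenized signal is $X^0_t:=X_0+\sigma V_t+L_t$, and
$$
X^\e_t=X^0_t+\xi_t,\qquad \xi_t:=\int_0^tb(Z^\e_s)\dif s.
$$

\subsection{The fast equation}

Set $\varsigma(s):=\min\{s^2,\e s\}$.

\begin{lemma}\label{fast}
Under {\bf Assumption 1} there is $c_1>0$ such that, for $s\leq T$, $j\leq n$ and $l\in\mR$,
\begin{gather}
\mE\sup_{t\leq s}|\xi_t|^4\leq C\varsigma(s)^2,\qquad \mE|\xi^j_s|^2\geq c\,\varsigma(s),\label{f1}\\
\mE[1-\cos(l\xi^j_s)]\geq c\,l^2\varsigma(s)\quad\text{if }l^2\varsigma(s)\leq c_1,\label{f2}\\
\big\|\mE[e^{i\xi^1_s}|Z_0]-1\big\|_{L^2(\mP)}\leq C\e.\label{f3}
\end{gather}
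\end{lemma}

\begin{proof}
The function $\Psi:=\int_0^\infty e^{t\cA}b\,\dif t$ is Lipschitz and solves $\cA\Psi=-b$. By It\^o's formula,
$$
\xi_t=\e\big(\Psi(Z_0)-\Psi(Z^\e_t)\big)+\sqrt{2\e}\int_0^t\nabla\Psi(Z^\e_r)\dif W_r.
$$
Stationarity gives $\mE\sup_{t\leq s}|Z^\e_t|^4\leq C(1+s/\e)$. So the first bound in \eqref{f1} follows from the Burkholder--Davis--Gundy inequality if $s\geq\e$, and from $|\xi_t|\leq Ct$ if $s\leq\e$. The Hermite expansion shows that $\mE[b^j(Z_0)b^j(Z^\e_t)]$ is a nonzero sum of the functions $e^{-pt/\e}$, $p\geq1$, with nonnegative coefficients. This gives the second bound. Then \eqref{f2} follows from $1-\cos x\geq x^2/2-x^4/24$. Finally, the left side of \eqref{f3} is at most $2\e\|\Psi\|_{L^2(\mu)}+\frac12(\mE|\xi_s|^4)^{1/2}$.
\end{proof}

\subsection{Nonlinear filtering problems}

Let $\mQ$ be the Wiener measure on $\cC([0,T];\mR^d)$, with the coordinate process $Y$. We write $\|\cdot\|_p$ for the norm of $L^p(\mQ)$, $p<\infty$. Put $Y^0_t:=V_t+\int_0^th(X^0_s)\dif s$. For $\e\geq0$ the law of $Y^\e$ is equivalent to $\mQ$ by Girsanov's theorem. The unnormalized filter $\rho^\e_t$ is the measure-valued functional of $Y|_{[0,t]}$ determined by
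\begin{equation}\label{rho}
\mE[\phi(X^\e_t)F(Y^\e)]=\mE^\mQ[\rho^\e_t(\phi)F]
\end{equation}
for bounded $\phi$ and bounded functionals $F$ of the path up to time $t$. Let $\pi^\e_t:=\rho^\e_t/\rho^\e_t(1)$. Since $\rho_t^\e(1)$ is a conditional expectation of the Girsanov density, Jensen's inequality gives
\begin{equation}\label{mom}
\mE^\mQ[\rho^\e_t(1)^2]\leq e^T,\qquad \mE^\mQ[\rho^\e_t(1)^{-1}]\leq e^T.
\end{equation}

The measure $\pi^\e_t(Y^\e)$ is the conditional law of $X^\e_t$ given the data. The \emph{homogenized filter} is $\pi^0_t(Y^\e)$, the filter of the averaged model evaluated on the actual data, as in \cite{INPY,BNP}. With $\Delta_t:=\rho^\e_t-\rho^0_t$, its error is
\begin{equation}\label{err}
\begin{aligned}
\cE^\e_t(h,\phi)&:=\mE\big|\pi^\e_t(\phi)(Y^\e)-\pi^0_t(\phi)(Y^\e)\big|\\
&\phantom{:}=\mE^\mQ\big|\Delta_t(\phi)-\pi^0_t(\phi)\Delta_t(1)\big|.
\end{aligned}
\end{equation}

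\begin{remark}\label{remdef}
For $\sigma=0$, $\pi^0_t(Y^\e)$ is exactly the measure $\pi^0_t$ of \cite[Section 3]{Q}. For $\sigma\neq0$ the definition in \cite{Q} drives $X^0$ by $V=Y^\e-\int h(X^\e)\dif s$, and so it still involves the fast variable. Our results for $\sigma\neq0$ concern the filter defined above, which can be computed from the averaged model alone.
\end{remark}

\section{Upper bounds for all bounded sensors}\label{sec3}

In this section {\bf Assumption 1} holds. Until the last step of the proof of Theorem \ref{upper} we also suppose that $h\in\cC^\infty_b$. No constant will depend on the derivatives of $h$.

\subsection{The Zakai equations}

The unnormalized filter of $(X^\e_t,Z^\e_t)$ has a density $p_t(x,z)$ with respect to $\dif x\,\mu(\dif z)$. It solves the Zakai equation
$$
\dif p=\big(\tfrac12D^2+\cL_0+\e^{-1}\cA-b\cdot\nabla\big)p\,\dif t+(hp-Dp)\cdot\dif Y.
$$
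This density is regular enough for all the computations below. Indeed, under the Girsanov reference measure $Y$ is independent of $(X_0,Z^\e,L)$, and $X^\e_t=X_0+\xi_t+L_t+\sigma Y_t-\sigma\int_0^th(X^\e_s)\dif s$ defines a smooth flow in $X_0$. We obtain $p_t(\cdot,z)$ by multiplying $p_0$ by the likelihood, transporting it by this flow, and conditioning on $Y$ and $Z^\e_t=z$. Now $Z^\e$ is reversible, and $L_t,Y_t$ have all exponential moments. Hence every derivative of $p_t$ in $(x,z)$, with any exponential weight in $x$, is in $L^2(\mQ\otimes\dif x\otimes\mu)$, boundedly in $t\leq T$.

To pass from $L^2$ to total variation we use the weights $e^{a\cdot x}$, $a\in\{-1,1\}^n$. Fix such an $a$. For a suitable constant $c_a$, the function $u:=e^{a\cdot x-c_at}p$ solves
\begin{equation}\label{zak}
\dif u=\big[(\cB+\e^{-1}\cA)u-(\nabla-a)\cdot(bu)\big]\dif t+(Hu-Du)\cdot\dif Y,
\end{equation}
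where $H:=h+\sigma^Ta$ and $\cB:=\frac12D^2+\cL^*$. Here $\cL$ is the generator of a L\'evy process $L^a$ with some drift, no Gaussian part, and the L\'evy measure $\nu_a(\dif y):=e^{a\cdot y}\nu(\dif y)$. In the same way, the density of $\rho^0_t$ gives a solution $u^0_t(x)$ of \eqref{zak} with $b=0$.

Let $\Pi$ denote integration against $\mu(\dif z)$, and set
$$
\tilde u:=u-\Pi u,\qquad J:=\Pi(b\tilde u),\qquad v:=\Pi u-u^0.
$$
Then $\tilde u_0=0$, $v_0=0$ and
\begin{equation}\label{veq}
\dif v=\big[\cB v-(\nabla-a)\cdot J\big]\dif t+(Hv-Dv)\cdot\dif Y.
\end{equation}
For a parameter $\beta\geq1$ define
$$
\nn f_s^2:=\mE^\mQ\int_0^Te^{-\beta t}\|f_t\|^2_{H^s}\dif t,
$$
where the Sobolev norm is in $x$, with values in $L^2(\mu)$ if $f$ depends on $z$. We write $\nn f:=\nn f_0$, and $\pp{\cdot,\cdot}$ for its inner product. The norm and the inner product of $L^2$, and the operator norm on it, carry no subscript. Constants do not depend on $\beta$ until $\beta$ is fixed. Finally, $T_yf:=f(\cdot-y)$ and $\delta_yf:=T_yf-f$.

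\subsection{Energy estimates}

When $q\geq1$, the derivative of $\mE^\mQ\|u\|^2$ contains $D\cdot H$. A bounded weight removes this term.

\begin{lemma}\label{energy}
It holds that $\nn u_{\alpha/2}+\nn{u^0}_{\alpha/2}\leq C$ and $\nn{\tilde u}+\nn J\leq C\sqrt\e$.
\end{lemma}

\begin{proof}
Let $\cG:=\frac12D^2+\cL+b\cdot\nabla+\e^{-1}\cA$. Its semigroup is
$$
P_tg(x,z)=\mE[g(x+\sigma V_t+L^a_t+\xi_t,Z^\e_t)|Z_0=z].
$$
Gaussian integration by parts gives $\|P_tD_ig\|_\infty\leq t^{-1/2}\|g\|_\infty$. So for a large $\lambda$, depending only on the dimensions, the equation
$$
w=1+\int_0^\infty e^{-\lambda t}P_tD\cdot(Hw)\dif t
$$
can be solved by contraction in the supremum norm, with $\frac12\leq w\leq\frac32$. When we differentiate the Picard iterates, a given derivative reappears with the same contraction factor. The other terms have lower order or fewer $z$-derivatives, and bounded coefficients. By induction $w\in\cC^\infty_b$, and $\cG w+D\cdot(Hw)=\lambda(w-1)$.

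We have the pointwise identities
\begin{gather*}
uD^2u+|Hu-Du|^2=\tfrac12D^2(u^2)-H\cdot D(u^2)+|H|^2u^2,\\
2u\cL^*u=\cL^*(u^2)-\int(\delta_yu)^2\nu_a(\dif y),\qquad 2u\cA u=\cA(u^2)-2|\nabla_zu|^2.
\end{gather*}
Hence the drift of $\iint wu^2\dif x\,\dif\mu$ equals
\begin{multline*}
\iint\big[\lambda(w-1)+(|H|^2+2a\cdot b)w\big]u^2\dif x\,\dif\mu\\
-\iint w\Big[\int(\delta_yu)^2\nu_a(\dif y)+\frac2\e|\nabla_zu|^2\Big]\dif x\,\dif\mu.
\end{multline*}
By ($\mathbf H_\nu$) and the Gaussian Poincar\'e inequality, this is at most $C\|u\|^2-c\|u\|^2_{H^{\alpha/2}}-\e^{-1}\|\tilde u\|^2$. Gronwall's inequality gives the bounds on $u$ and $\tilde u$, and so on $J$. The case $b=0$ gives the bound on $u^0$.
\end{proof}

Below, a function of $k$ acts as a Fourier multiplier.

\begin{lemma}\label{free}
Let $f_0=0$ and $\dif f=(\cB f+F)\dif t+(g-Df)\cdot\dif Y$. Put $\Lambda:=\beta+\ip k^\alpha$. Then for every bounded multiplier $\mathfrak m$,
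$$
\nn{\mathfrak mf}\leq C\nn{\mathfrak m\Lambda^{-1}F}+C\nn{\mathfrak m(|k'|\Lambda^{-1}+\Lambda^{-1/2})g}.
$$
If $f$ depends on $z$, $\Pi f=0$, and $\cB$ is replaced by $\cB+\e^{-1}\cA$, the same holds with $\Lambda:=\e^{-1}+\ip k^\alpha$.
\end{lemma}

\begin{proof}
Let $\psi_a(k):=\int(1-\cos k\cdot y)\nu_a(\dif y)$. In It\^o's formula for $|\hat f(k)|^2$ the terms $\pm|k'|^2|\hat f|^2$ cancel. So its drift is at most
$$
-2\psi_a|\hat f|^2+2|\hat f|\big(|\hat F|+|k'||\hat g|\big)+|\hat g|^2.
$$
Integrate against $e^{-\beta t}$, drop the terminal value, and use $\beta+2\psi_a\geq c\Lambda$ and Young's inequality. Then multiply by $|\mathfrak m|^2\Lambda^{-1}$ and integrate in $k$. In the second case the Poincar\'e inequality adds $-2\e^{-1}\|\hat f\|_{L^2(\mu)}^2$ to the drift.
\end{proof}

\begin{lemma}\label{flux}
If $\alpha>1$, then $\nn J_{1-\alpha}\leq C\e^\theta$.
\end{lemma}

\begin{proof}
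The second part of Lemma \ref{free} applies to $\tilde u$, with $F=-(\nabla-a)\cdot(I-\Pi)(bu)$, $g=H\tilde u$ and $\mathfrak m=\ip k^{1-\alpha}$. It gives
$$
\nn{\tilde u}_{1-\alpha}\leq C\sup_k\frac{\ip k^{2-3\alpha/2}}{\e^{-1}+\ip k^\alpha}\,\nn u_{\alpha/2}
+C\Big(\sup_k\frac{\ip k^{2-\alpha}}{\e^{-1}+\ip k^\alpha}+\sqrt\e\Big)\nn{\tilde u}.
$$
For $s\leq\alpha$ we have $\ip k^s/(\e^{-1}+\ip k^\alpha)\leq\e^{1-s^+/\alpha}$. By Lemma \ref{energy} the right side is therefore at most $C(\e^{5/2-2/\alpha}+\e)$.
\end{proof}

\subsection{Quadratic forms adapted to the correlated noise}

In this subsection $q\geq1$ and $\alpha\leq1$. The factor $|k'|\Lambda^{-1}$ in Lemma \ref{free} is then no longer small, and we need a substitute at high frequencies.

Fix a real even $\chi\in\cC_c^\infty(\mR^q)$, supported in $\frac12\leq|k'|\leq2$, with $\sum_R\chi(k'/R)^2=1$ for $k'\neq0$. Here and below $R$ runs over powers of two. Let $S_R$ be the multiplier $\chi(k'/R)$.

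\begin{lemma}\label{forms}
There is a constant $R_*$ such that, for each $R\geq R_*$, there exists a symmetric nonnegative operator $M_R=S_R^2+E_R$ on $L^2(\mR^n)$ with
\begin{gather}
\|E_R\|+R^{-1}\|DE_R\|+R^{-1}\|E_RD\|\leq CR^{-\alpha/2},\label{m1}\\
\|(T_yE_RT_{-y}-E_R)D\|\leq CR|y|^{\alpha/(2+\alpha)},\qquad|y|\leq1,\label{m2}
\end{gather}
and, for $f\in H^2(\mR^n)$,
\begin{multline}\label{m3}
2\ip{M_Rf,\cB f}+\ip{M_R(Hf-Df),Hf-Df}\\
\leq-cR^\alpha\|S_Rf\|^2+CR^{\alpha/2}\|f\|^2.
\end{multline}
\end{lemma}

\begin{proof}
\emph{Step 1: deformed kernels.} The operator $S_R^2$ is the convolution in $x'$ with $\Gamma_R=R^q\Gamma(R\,\cdot)$, where $\Gamma$ is an even positive definite Schwartz function. Call $\Phi:\mR^n\to\mR^q$ admissible if its Jacobian $D\Phi$ in $x'$ satisfies $\|D\Phi-I\|_\infty\leq\frac12$. For such $\Phi$ put
$$
M^\Phi f(x):=\int_{\mR^q}\Gamma_R\big(\Phi(x)-\Phi(\tilde x)\big)f(\tilde x)\dif\tilde x',\qquad\tilde x=(\tilde x',x'').
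$$
This operator is symmetric and nonnegative, and it equals $S_R^2$ for $\Phi(x)=x'$. Admissible maps form a convex set and satisfy $|\Phi(x)-\Phi(\tilde x)|\geq|x-\tilde x|/2$. Differentiating the kernel along the segment from $\Phi_0$ to $\Phi_1$ and using Schur's test, we get
\begin{equation}\label{schur}
\|M^{\Phi_1}-M^{\Phi_0}\|+R^{-1}\|D(M^{\Phi_1}-M^{\Phi_0})\|\leq C\|D\Phi_1-D\Phi_0\|_\infty.
\end{equation}
By symmetry the same holds with $D$ on the right.

\emph{Step 2: the Zvonkin map along a path.} Let $\lambda:=R^\alpha$. For a c\`adl\`ag path $\ell:[0,\infty)\to\mR^n$ put $H_t:=H(\cdot+\ell_t)$. We look for $\Phi^\ell_t(x)=x'+U_t(x)$ with
\begin{equation}\label{zv}
U_t=-\int_t^\infty e^{-\lambda(s-t)}e^{\frac12(s-t)D^2}\big[H_s\cdot D\Phi^\ell_s\big]\dif s.
\end{equation}
We have $\|De^{tD^2/2}g\|_\infty\leq Ct^{-1/2}\|g\|_\infty$. So for $R\geq R_*$ this is a contraction for $\sup_t\|DU_t\|_\infty$, and
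\begin{equation}\label{zv1}
\|DU_t\|_\infty\leq C\lambda^{-1/2}\leq\tfrac12,\qquad|DU_t(x)-DU_t(\tilde x)|\leq C|x-\tilde x|^{1-\alpha/4}.
\end{equation}
The second bound holds because the H\"older seminorm in $x'$ of order $1-\alpha/4$ of $De^{tD^2/2}g$ is at most $Ct^{-1+\alpha/8}\|g\|_\infty$. As in Lemma \ref{energy}, all spatial derivatives of $U$ are bounded uniformly in $t$ and $\ell$, with bounds that depend on $h$. Moreover, with $\partial_t$ the right derivative,
$$
(\partial_t+\tfrac12D^2)\Phi^\ell_t=H_t\cdot D\Phi^\ell_t+\lambda U_t.
$$
Now take $\ell=L^a$ and define $M_R:=\mE M^{\Phi_0^{L^a}}$. It is symmetric and nonnegative, and \eqref{m1} follows from \eqref{schur} and \eqref{zv1}.

\emph{Step 3: proof of \eqref{m2}.} The operator $T_yM_RT_{-y}$ is given by the same formula with the path $L^a-y$. If two paths $\ell,\tilde\ell$ agree on $[s,\infty)$, subtracting the two equations \eqref{zv} gives $\|D\Phi^\ell_0-D\Phi^{\tilde\ell}_0\|_\infty\leq C\sqrt s$.

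For $s\leq1$, ($\mathbf H_\nu$) shows that $L^a_s$ has an independent summand $s^{1/\alpha}O$, where $O$ is infinitely divisible with the fixed L\'evy measure $c|y|^{-n-\alpha}1_{|y|\leq c}\dif y$. The density of $O$ is a Schwartz function. So the laws of $L^a_s$ and $L^a_s-y$ are at most $C|y|s^{-1/\alpha}$ apart in total variation. We can therefore couple the paths $L^a$ and $L^a-y$ so that they agree on $[s,\infty)$ outside an event of at most this probability. By \eqref{schur}, the left side of \eqref{m2} is at most $CR(\sqrt s+|y|s^{-1/\alpha})$. Choose $s=|y|^{2\alpha/(2+\alpha)}$.

\emph{Step 4: proof of \eqref{m3}.} Let $\cK^\ell_t(x,\tilde x):=\Gamma_R(\Phi^\ell_t(x)-\Phi^\ell_t(\tilde x))$, so that $\cK:=\mE\cK_0^{L^a}$ is the kernel of $M_R$. Introduce the two-point operators
\begin{gather*}
\cG^{(2)}:=\tfrac12(D_x+D_{\tilde x})^2+H(\tilde x)\cdot D_x+H(x)\cdot D_{\tilde x},\\
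\cL^{(2)}\cK(x,\tilde x):=\partial_t\big|_{t=0}\mE\cK(x+L^a_t,\tilde x+L^a_t).
\end{gather*}
Differentiating $\mE\ip{M_RT_{L^a_t}f,T_{L^a_t}f}$ at $t=0$ shows that the quadratic form with the kernel $\cL^{(2)}\cK$ is $2\ip{M_Rf,\cL^*f}+\int\ip{M_R\delta_yf,\delta_yf}\nu_a(\dif y)$. After integration by parts, the left side of \eqref{m3} thus equals
\begin{equation}\label{three}
\ip{M'f,f}+\ip{M_RHf,Hf}-\int\ip{M_R\delta_yf,\delta_yf}\nu_a(\dif y),
\end{equation}
where $M'$ has the kernel $(\cL^{(2)}+\cG^{(2)})\cK$.

Uniqueness in \eqref{zv} gives $\cK^\ell_t(x,\tilde x)=\cK_0^{\ell_{t+\cdot}-\ell_t}(x+\ell_t,\tilde x+\ell_t)$. Since $L^a$ has independent stationary increments, $\mE\cK^{L^a}_t(x,\tilde x)=\mE\cK(x+L^a_t,\tilde x+L^a_t)$. Hence the kernel of $M'$ is $\mE(\partial_t+\cG^{(2)})\cK^{L^a}_t|_{t=0}$. For a path with $\ell_0=0$ put $\zeta:=\Phi^\ell_0(x)-\Phi^\ell_0(\tilde x)$ and $\zeta_i:=D_iU_0(x)-D_iU_0(\tilde x)$. Then
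\begin{multline*}
(\partial_t+\cG^{(2)})\cK^\ell_t\big|_{t=0}=\frac12\sum_i\nabla^2\Gamma_R(\zeta)[\zeta_i,\zeta_i]\\
+\nabla\Gamma_R(\zeta)\cdot\Big[\sum_i\big(H^i(x)+H^i(\tilde x)\big)\zeta_i+\lambda\big(U_0(x)-U_0(\tilde x)\big)\Big].
\end{multline*}
By \eqref{zv1} and Schur's test, $\|M'\|\leq C(R^{\alpha/2}+R^{\alpha/4}+\lambda^{1/2})\leq CR^{\alpha/2}$.

The second term of \eqref{three} is at most $C\|f\|^2$. As $M_R\geq0$, the integral in \eqref{three} is, for large $R_*$, at least
$$
c\int_{1<R|y|<2}\big(\|S_R\delta_yf\|^2-4\|E_R\|\|f\|^2\big)\frac{\dif y}{|y|^{n+\alpha}}\geq cR^\alpha\|S_Rf\|^2-CR^{\alpha/2}\|f\|^2.
$$
Here we used that $\int_{1<|y|<2}(1-\cos k\cdot y)\dif y\geq c$ for $|k|\geq\frac12$. This proves \eqref{m3}.
\end{proof}

\subsection{The distance between $\pi^\e$ and $\pi^0$}

We can now prove the main result of the section.

\begin{theorem}\label{upper}
Suppose that {\bf Assumption 1} holds, and let $\theta$ be given by \eqref{theta}. Then for every Borel $h$ with $|h|\leq1$, $t\leq T$ and $\phi\in\cC^2_b(\mR^n)$,
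\begin{gather*}
\|\Delta_t(\phi)\|_2+\cE^\e_t(h,\phi)\leq C\e^\theta\|\phi\|_{\cC^2_b},\\
\int_0^T\mE\|\pi^\e_s(Y^\e)-\pi^0_s(Y^\e)\|_{var}\dif s\leq C\e^\theta.
\end{gather*}
\end{theorem}

\begin{proof}
We first show that $\nn v\leq C\e^\theta$ for some fixed $\beta$. By Lemma \ref{energy}, $\nn v_{\alpha/2}\leq C$, so we may suppose that $\e$ is small.

\emph{Step 1: $\alpha>1$.} By \eqref{veq} and Lemma \ref{free},
$$
\nn v\leq C\nn J_{1-\alpha}+C\sup_k\big(|k|\Lambda^{-1}+\Lambda^{-1/2}\big)\nn v.
$$
The supremum tends to $0$ as $\beta\to\infty$, and Lemma \ref{flux} gives the claim.

In Steps 2--4, $\alpha\leq1$, $N:=\e^{-1/(2-\alpha)}$, and $P$ is the multiplier $1_{|k|\leq N}$. By Lemma \ref{energy},
\begin{equation}\label{N}
\nn{v-Pv}+N^{1-\alpha}\nn J\leq CN^{-\alpha/2}.
\end{equation}

\emph{Step 2: $q=0$.} Lemma \ref{free} gives $\nn{Pv}\leq CN^{1-\alpha}\nn J+C\beta^{-1/2}\nn v$. For large $\beta$ we get $\nn v\leq CN^{-\alpha/2}=C\e^\theta$.

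\emph{Step 3: an inequality for $q\geq1$, and the case $q=n$.} Suppose that $f_0=0$ and
$$
\dif f=(\cB f+F)\dif t+(Hf+g-Df)\cdot\dif Y.
$$
Let $R_*\leq R_0\leq K$, with $R_0$ a power of two. Apply It\^o's formula to $e^{-\beta t}\ip{M_Rf,f}$, drop the nonnegative terminal value and use \eqref{m3}. Dividing by $R^\alpha$ and summing over $R_0\leq R\leq K$, we find
\begin{equation}\label{main}
\begin{aligned}
\nn f^2\leq{}&\nn{1_{|k'|\leq R_0}f}^2+\nn{1_{|k'|\geq K/2}f}^2+CR_0^{-\alpha/2}\big(\nn f^2+\nn g^2\big)\\
&+C\sum_{R_0\leq R\leq K}R^{-\alpha}\big(|\pp{F,M_Rf}|+|\pp{g,M_RDf}|\big).
\end{aligned}
\end{equation}
For any $g_1$, \eqref{m1} gives
$$
|\pp{g_1,M_RDf}|\leq CR\big(\nn{S_Rg_1}\nn{S_Rf}+R^{-\alpha/2}\nn{g_1}\nn f\big).
$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{sum}
\sum_{R_0\leq R\leq K}R^{-\alpha}|\pp{g_1,M_RDf}|\leq CK^{1-\alpha}\nn{g_1}\nn f.
\end{equation}
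The same bound holds with $DM_R$ or $M_R$ in place of $M_RD$. From now on $\beta=R_0^2$, so that $|k'|\Lambda^{-1}+\Lambda^{-1/2}\leq2/R_0$ for $|k'|\leq R_0$.

If $q=n$, take $f=v$, $g=0$, $F=-(\nabla-a)\cdot J$ and $K=N$. Lemma \ref{free} gives $\nn{1_{|k|\leq R_0}v}\leq CR_0^{-1}(\nn J+\nn v)$. Moreover $\pp{F,M_Rv}=\pp{J,(\nabla+a)M_Rv}$, and every component of $\nabla$ is a component of $D$. So \eqref{N}--\eqref{sum} yield
$$
\nn v^2\leq CR_0^{-\alpha/2}\nn v^2+CN^{-\alpha/2}\nn v+CN^{-\alpha}.
$$
A large fixed $R_0$ gives $\nn v\leq CN^{-\alpha/2}=C\e^\theta$.

\emph{Step 4: $0<q<n$.} Now $M_R$ does not smooth in $x''$, so we first remove the source. Let $\bar f_0=0$ and
$$
\dif\bar f=\big[\cB\bar f-P(\nabla-a)\cdot J\big]\dif t-D\bar f\cdot\dif Y,
$$
and put $f:=Pv-\bar f$. Then $f=Pf$. By Lemma \ref{free} and \eqref{N},
\begin{equation}\label{vf}
\nn{v-f}\leq CN^{-\alpha/2}.
\end{equation}
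Furthermore $\dif f=\cB f\dif t+(P(Hv)-Df)\cdot\dif Y$. This has the form used in Step 3, with $F=0$ and
$$
g=g_1+g_2,\qquad g_1:=P\big(H(v-f)\big),\qquad g_2:=-(I-P)(Hf).
$$
Choose $K:=N^{\alpha/(2-\alpha)}\leq N$. Then $K^{1-\alpha}N^{-\alpha/2}=K^{-\alpha/2}=\e^\theta$. Lemma \ref{free}, Lemma \ref{energy} and \eqref{vf} give
\begin{gather*}
\nn{1_{|k'|\leq R_0}f}\leq CR_0^{-1}(\nn f+\e^\theta),\qquad\nn{1_{|k'|\geq K/2}f}\leq C\e^\theta,\\
\nn{g_1}\leq CN^{-\alpha/2},\qquad\nn{g_2}\leq C\nn f.
\end{gather*}
By \eqref{sum}, the contribution of $g_1$ to the sum in \eqref{main} is at most $C\e^\theta\nn f$.

For $g_2$, note that $(I-P)S_R^2Df=0$. Hence
$$
|\pp{g_2,M_RDf}|\leq C\nn f\,\nn{(I-P)E_RDf}.
$$
The mean of $|e^{ik\cdot y}-1|^2$ over $|y|\leq1/N$ is bounded below for $|k|>N$. So the last factor is at most $C\sup_{|y|\leq1/N}\nn{\delta_yE_RDf}$. For such $y$ write
$$
\delta_yE_RDf=(T_yE_RT_{-y}-E_R)DT_yf+E_RD\delta_yf,
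$$
and observe that $\nn{\delta_yf}\leq\nn{\delta_yv}+2\nn{v-f}\leq CN^{-\alpha/2}$. By \eqref{m1} and \eqref{m2},
$$
\nn{(I-P)E_RDf}\leq CRN^{-\alpha/(2+\alpha)}\nn f+CR^{1-\alpha/2}N^{-\alpha/2}.
$$
Since $K^{1-\alpha}N^{-\alpha/(2+\alpha)}=K^{-\alpha^2/(2+\alpha)}$, inserting these bounds in \eqref{main} gives
$$
\nn f^2\leq C\big(R_0^{-\alpha/2}+K^{-\alpha^2/(2+\alpha)}\log K\big)\nn f^2+C\e^\theta\nn f+C\e^{2\theta}.
$$
For a large fixed $R_0$ and small $\e$ we get $\nn f\leq C\e^\theta$. By \eqref{vf}, $\nn v\leq C\e^\theta$.

\emph{Step 5: back to the filters.} We now display the dependence on $a$. The function $\omega(x):=(\sum_ae^{a\cdot x})^{-1}$ is a Schwartz function, and $\Delta_t$ has the density $\sum_ae^{c_at}\omega v^a_t$. Therefore
\begin{equation}\label{tv}
\mE^\mQ\int_0^T\|\Delta_s\|^2_{var}\dif s\leq C\e^{2\theta}.
\end{equation}
The Zakai equations give
\begin{multline*}
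\Delta_t(\phi)=\int_0^t\Delta_s(\tfrac12D^2\phi+\cL_0\phi)\dif s+\int_0^t\Delta_s(h\phi+D\phi)\cdot\dif Y_s\\
+\sum_a\int_0^te^{c_as}\ip{J^a_s,\omega\nabla\phi}\dif s.
\end{multline*}
By Lemmas \ref{energy} and \ref{flux}, $\nn{J^a}_{-1}\leq C\e^\theta$ for every $\alpha$. Together with \eqref{tv}, this yields $\|\Delta_t(\phi)\|_2\leq C\e^\theta\|\phi\|_{\cC^2_b}$.

Finally, let $h$ be Borel, and let its mollifications converge to it almost everywhere. Since $X^\e_s$ and $X^0_s$ have densities, the corresponding observation paths converge uniformly, almost surely. By \eqref{rho}, $\mE^\mQ\|\Delta_t\|_{var}$ is the total variation distance between the laws of $(X^\e_t,Y^\e|_{[0,t]})$ and $(X^0_t,Y^0|_{[0,t]})$. Both this quantity and $\|\Delta_t(\phi)\|_2$ are suprema over bounded continuous test functionals, so they are lower semicontinuous along the approximation. With Fatou's lemma, the bounds on $\|\Delta_t(\phi)\|_2$ and on $\int_0^T\mE^\mQ\|\Delta_s\|_{var}\dif s$ pass to $h$. We conclude by \eqref{err} and by
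$$
\mE\|\pi^\e_s(Y^\e)-\pi^0_s(Y^\e)\|_{var}=\mE^\mQ\|\Delta_s-\Delta_s(1)\pi^0_s\|_{var}\leq2\mE^\mQ\|\Delta_s\|_{var}.
$$
\end{proof}

\section{Lower bounds}\label{sec4}

We now construct sensors which attain the bounds of Theorem \ref{upper}. We need one more assumption.

\medskip
\noindent{\bf Assumption 2.} Modulo $2\pi\mathbb Z^n$, $X_0$ is uniformly distributed.
\medskip

For instance, $p_0$ may be a mollification of the uniform density on $[-\pi,\pi]^n$.

\subsection{Oscillating sensors and a test statistic}\label{osc}

In this subsection {\bf Assumptions 1--2} hold, $\alpha<4/3$, and $\e$ is small. We call the case $\alpha<1$, $0<q<n$ the \emph{shear case}. Define
$$
K:=\begin{cases}\lceil\e^{-2\theta/\alpha}\rceil,&\alpha<1,\\ \lceil\e^{-1/\alpha}\rceil,&\alpha\geq1,\end{cases}\qquad N:=\lceil\e^{-1/(2-\alpha)}\rceil,\qquad\tau:=\delta K^{-\alpha},
$$
where $\delta\in(0,1)$ will be a small constant. Let $\eta_1(x):=\frac13\cos Kx_1+\frac13\cos(K+1)x_1$, and
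$$
\eta(x):=\begin{cases}\eta_1(x)+\frac13\cos Nx_n&\text{in the shear case},\\ \eta_1(x)&\text{otherwise.}\end{cases}
$$
The sensor is $h_\e:=(\eta,0,\dots,0)$, and the test function is $\phi_*(x):=e^{ix_1}$. Put
$$
\kappa:=\min\{q,1\},\qquad\varphi:=(\eta+i\kappa)\phi_*,\qquad\lambda_1:=\psi(e_1)+\kappa/2,
$$
where $e_1,\dots,e_n$ is the standard basis.

For $s\geq\tau$ let $\check Y_r:=Y^1_s-Y^1_{s-r}$. For $t\leq T$ define the It\^o integrals
$$
g_s:=\tau^{-1/2}\int_0^\tau e^{-i\kappa K\check Y_r}\dif\check Y_r,\qquad G_t:=\int_\tau^{t\vee\tau}g_s\dif Y^1_s.
$$
The first integral is a continuous functional of $Y|_{[s-\tau,s]}$. It equals $\check Y_\tau$ if $\kappa=0$, and by It\^o's formula it equals
$$
\frac iK\big(e^{-iK\check Y_\tau}-1\big)+\frac{iK}2\int_0^\tau e^{-iK\check Y_r}\dif r
$$
if $\kappa=1$. Under $\mQ$ the process $\check Y$ is a Brownian motion, so
\begin{equation}\label{G4}
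\|g_s\|_4+\|G_t\|_4\leq C.
\end{equation}
For $\e\geq0$ in the superscript, with the same $K,N,\tau$ in both models, set
\begin{gather*}
\Sigma^\e(s):=\mE\big[\eta(X_0)e^{-i\kappa KY^{\e,1}_s}\varphi(X^\e_s)\big],\\
\Theta:=\tau^{-1/2}\int_0^\tau\big(\Sigma^\e(s)-\Sigma^0(s)\big)\dif s.
\end{gather*}

\begin{lemma}\label{stat}
Uniformly in $t\leq T$,
$$
\mE^\mQ[\Delta_t(\phi_*)G_t]=\Theta\int_\tau^{t\vee\tau}e^{-\lambda_1(t-s)}\dif s+O(\e),\qquad\|\rho^0_t(\phi_*)\|_2\leq CK^{-\alpha/2}.
$$
\end{lemma}

\begin{proof}
Evaluate $g$ and $G$ at $Y^\e$, and let $\mathsf M_s:=\mE[\phi_*(X^\e_t)|\mathscr F_s]$, where $(\mathscr F_s)$ is generated by the initial values and all the noises. The covariation of $\mathsf M$ with $V^1$ is $i\kappa\mathsf M_s\dif s$. Hence
$$
\mE[\phi_*(X^\e_t)G_t]=\int_\tau^{t\vee\tau}\mE\big[g_s(\eta(X^\e_s)+i\kappa)\mathsf M_s\big]\dif s.
$$
By \eqref{f3}, $\mathsf M_s=e^{-\lambda_1(t-s)}\phi_*(X^\e_s)+O(\e)$ in $L^2(\mP)$. By \eqref{mom} and \eqref{G4}, $\mE|g_s|^2\leq C$. So the integrand is $e^{-\lambda_1(t-s)}\mE[g_s\varphi(X^\e_s)]+O(\e)$.

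Fix $s\geq\tau$ and regard the signal modulo $2\pi\mathbb Z^n$. By {\bf Assumption 2}, $X^\e_s$ is then independent of $(V,L,Z^\e)$. Thus $\check V_r:=V_s-V_{s-r}$ is a Brownian motion in its own filtration enlarged by $(X^\e_s,L,Z^\e)$. The process $X^\e_{s-r}$ is adapted to this filtration, and $\dif\check Y_r=\eta(X^\e_{s-r})\dif r+\dif\check V^1_r$. The martingale part of $g_s$ is orthogonal to $\varphi(X^\e_s)$. By stationarity,
$$
\mE[g_s\varphi(X^\e_s)]=\tau^{-1/2}\int_0^\tau\Sigma^\e(r)\dif r.
$$
The same computation applies to $(X^0,Y^0)$, and \eqref{rho} gives the first claim.

Next, $\rho^0_0(\phi_*)=0$ and
$$
\dif\rho^0_t(\phi_*)=-\lambda_1\rho^0_t(\phi_*)\dif t+\big(\rho^0_t(\eta\phi_*)+i\kappa\rho^0_t(\phi_*)\big)\dif Y^1_t.
$$
All frequencies of $\eta\phi_*$ have length at least $K-1$, so $\|\omega\eta\phi_*\|_{H^{-\alpha/2}}\leq CK^{-\alpha/2}$. The density of $\rho^0_t$ is $\sum_ae^{c_at}\omega u^{0,a}_t$. Lemma \ref{energy} therefore gives $\int_0^T\|\rho^0_t(\eta\phi_*)\|_2^2\dif t\leq CK^{-\alpha}$. The second claim follows by Gronwall's inequality.
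\end{proof}

\begin{lemma}\label{Theta}
For a sufficiently small fixed $\delta$ and all small $\e$, it holds that $|\Theta|\geq c\e^\theta$.
\end{lemma}

\begin{proof}
Constants do not depend on $\delta$ until it is fixed. For $s\leq\tau$ and $\vartheta\in[0,1]$ put
$$
A_s(\vartheta):=\kappa K\int_0^s\eta_1(X^0_r+\vartheta\xi_r)\dif r,\qquad\Xi:=K\sup_{r\leq\tau}|\xi_r|.
$$
For a bounded deterministic function $f$ we have
$$
\mE\Big|\int_0^sf_re^{ilV^1_r}\dif r\Big|^2\leq\|f\|^2_\infty\int_0^s\!\!\int_0^se^{-l^2|r-r'|/2}\dif r\dif r'\leq4sl^{-2}\|f\|_\infty^2.
$$
Applying this conditionally on $(X_0,L,Z^\e)$, we get
\begin{equation}\label{A}
\mE\big[|\partial_\vartheta^jA_s(\vartheta)|^2\,\big|\,Z^\e\big]\leq C\tau\,\Xi^{2j},\qquad j=0,1,2.
\end{equation}
We shall also use the following observation. When $\eta(X_0)\varphi(X^\e_s)$ is expanded in exponentials and averaged over $X_0^1$, only the frequencies $le_1$ of $\varphi$ with $l\in\{K+1,-K\}$ survive. Each has the coefficient $1/36$.

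\emph{Outside the shear case.} Here $\kappa KY^{\e,1}_s=\kappa KV^1_s+A_s(1)$ and $\kappa KY^{0,1}_s=\kappa KV^1_s+A_s(0)$. Consider
$$
\Upsilon(\vartheta):=\mE\big[\eta(X_0)e^{-i\kappa KV^1_s}(e^{-iA_s(\vartheta)}-1)\varphi(X^0_s+\vartheta\xi_s)\,\big|\,Z^\e\big].
$$
The variable $\Upsilon'(0)$ is a linear functional of the path $\xi$, so it has mean zero. By \eqref{A}, $|\Upsilon''|\leq C\sqrt\tau\,\Xi^2$. Thus \eqref{f1} gives $|\mE[\Upsilon(1)-\Upsilon(0)]|\leq C\sqrt\tau K^2\varsigma(\tau)$. Up to this error we may delete $A$ in $\Sigma^0(s)-\Sigma^\e(s)$, which then becomes
$$
\frac1{36}\sum_{l\in\{K+1,-K\}}e^{-s\psi(le_1)-\kappa s(l-K)^2/2}\,\mE\big[1-e^{il\xi^1_s}\big].
$$
Both terms have nonnegative real parts. Our choice of $K$ and $\tau$ gives
$$
\tau\psi((K+1)e_1)\leq C\delta,\qquad(K+1)^2\varsigma(\tau)\leq C\delta.
$$
Fix $\delta$ so small that \eqref{f2} applies to the term $l=K+1$. Since $\int_0^\tau\varsigma(s)\dif s\geq\tau\varsigma(\tau)/3$, we obtain
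$$
|\Theta|\geq(c-C\sqrt\tau)\sqrt\tau K^2\varsigma(\tau).
$$
If $\alpha<1$, then $\tau\geq\e$ and $K^2\varsigma(\tau)\asymp1$, so this is of order $K^{-\alpha/2}\asymp\e^\theta$. If $\alpha\geq1$, then $\tau\asymp\e$, and it is of order $\e^{5/2}K^2\asymp\e^\theta$.

\emph{The shear case.} Now $\kappa=1$, $K^{2-\alpha}/N^\alpha\to1$ and $K/N\to0$. The phase $KY^{\e,1}_s$ contains the further term
$$
B^\e_s:=\frac K3\int_0^s\cos(NX^{\e,n}_r)\dif r.
$$
It involves neither $V$ nor $X^1_0$, because $n>q\geq1$. By \eqref{A},
$$
\Sigma^\e(s)=\frac1{36}\sum_{l\in\{K+1,-K\}}e^{-s(l-K)^2/2}\,\mE\big[e^{il(L^1_s+\xi^1_s)-iB^\e_s}\big]+O(\sqrt\tau).
$$
The mean over $s\in[0,\tau]$ of the term $l=-K$ is $O(1/(K^2\tau))=o(1)$. Moreover $\mE\,\Xi^2\leq CK^2\e\tau=o(1)$. Replacing $X^n_0$ by $X^n_0+\pi/N$ changes the sign of $B^\e$, so $e^{-iB^\e_s}$ may be replaced by $\cos B^\e_s$. The same holds for $\Sigma^0$, and therefore
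\begin{equation}\label{shear}
\frac{36\,\Theta}{\sqrt\tau}=\frac1\tau\int_0^\tau\mE\big[e^{i(K+1)L^1_s}(\cos B^\e_s-\cos B^0_s)\big]\dif s+o(1).
\end{equation}

For $r_1<r_2<r_3<r_4$, expand $\prod_j\cos(NX^{\e,n}_{r_j})$ in exponentials. In each term, the increments of $L^n$ over $[r_1,r_2]$ and $[r_3,r_4]$ are multiplied by odd multiples of $N$. So the mean of the product is at most $e^{-cN^\alpha(r_2-r_1+r_4-r_3)}$ in modulus. It follows that
$$
\mE(B^\e_s)^4+\mE(B^0_s)^4\leq C(K^2\tau N^{-\alpha})^2\leq C\delta^2.
$$
Also $\mE|e^{i(K+1)L^1_s}-1|^2\leq C\delta$. Hence the expectation in \eqref{shear} equals
$$
\tfrac12\mE\big[(B^0_s)^2-(B^\e_s)^2\big]+O(\delta^{3/2}).
$$
By stationarity,
$$
\mE\big[(B^0_s)^2-(B^\e_s)^2\big]=\frac{K^2}9\int_0^s(s-r)e^{-r\psi(Ne_n)}\,\mE[1-\cos(N\xi^n_r)]\dif r.
$$
The integrand is nonnegative. Keep only $r\in[\delta_0N^{-\alpha}/2,\delta_0N^{-\alpha}]$, where $\delta_0$ is a small constant independent of $\delta$. For these $r$ we have $\e\leq r=o(\tau)$ and $N^2\varsigma(r)\asymp\delta_0$, so \eqref{f2} applies. For $s\geq\tau/2$ the last display is thus at least $cK^2\tau N^{-\alpha}\geq c\delta$. Consequently
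$$
\operatorname{Re}\Theta\geq\sqrt\tau\big(c\delta-C\delta^{3/2}-o(1)\big).
$$
For a small fixed $\delta$, this is at least $cK^{-\alpha/2}\geq c\e^\theta$.
\end{proof}

\subsection{The exact rate}

\begin{theorem}\label{sharp}
Suppose that {\bf Assumptions 1--2} hold. Then for all small $\e$ and $t\in[T/2,T]$,
$$
c\,\e^\theta\leq\sup_{|h|\leq1}\ \sup_{\|\phi\|_{\cC^2_b}\leq1}\cE^\e_t(h,\phi)\leq C\e^\theta.
$$
Consequently $\sup_{|h|\leq1}\int_0^T\mE\|\pi^\e_s(Y^\e)-\pi^0_s(Y^\e)\|_{var}\dif s\asymp\e^\theta$.
\end{theorem}

\begin{proof}
Only the lower bound remains. Complex test functions may be used, by taking real and imaginary parts.

Let $\alpha\geq4/3$. Take $h=0$ and $\phi(x)=e^{ilx_1}$, with $l>0$ so small that $\mE\phi(X_0)\neq0$. Then $Y^\e=Y^0$, and \eqref{f2} gives
$$
\cE^\e_t(0,\phi)\geq|\mE\phi(X^0_t)|\,|\mE e^{il\xi^1_t}-1|\geq c\e.
$$

Let $\alpha<4/3$ and $h=h_\e$. As $\theta<1$, Lemmas \ref{stat} and \ref{Theta} and H\"older's inequality give
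$$
c\e^\theta\leq\big|\mE^\mQ[\Delta_t(\phi_*)G_t]\big|\leq\|G_t\|_4\|\Delta_t(\phi_*)\|_1^{1/2}\|\Delta_t(\phi_*)\|_2^{1/2}.
$$
By \eqref{G4} and Theorem \ref{upper}, $\|\Delta_t(\phi_*)\|_1\geq c\e^\theta$. Since $|\pi^0_t(\phi_*)|\leq1$, Lemma \ref{stat} and \eqref{mom} give
$$
\|\pi^0_t(\phi_*)\|_2^2\leq\mE^\mQ|\pi^0_t(\phi_*)|^{1/2}\leq\|\rho^0_t(\phi_*)\|_1^{1/2}\|\rho^0_t(1)^{-1}\|_1^{1/2}\to0.
$$
So by \eqref{err} and Theorem \ref{upper},
$$
\cE^\e_t(h_\e,\phi_*)\geq\|\Delta_t(\phi_*)\|_1-\|\pi^0_t(\phi_*)\|_2\|\Delta_t(1)\|_2\geq(c-o(1))\e^\theta.
$$
\end{proof}

\begin{remark}
The exponents for $\alpha<1$ have an informal explanation. The jumps destroy a Fourier mode of frequency $k$ at the rate $|k|^\alpha$, and the neglected drift adds the rate $\e|k|^2$. The two rates are equal at $|k|=N$, where a bounded sensor creates a mode of amplitude $N^{-\alpha/2}$ in the filter. If $0<q<n$, then, given the data, the sensor also acts on $x_1$ as the shear flow $-\frac13\cos Nx_n$. This produces a diffusivity of order $N^{-\alpha}$, which the averaged model gets wrong by a constant factor. It competes with the jumps already at the lower frequency $K$ with $N^{-\alpha}K^2=K^\alpha$. So the factor $\alpha/(2-\alpha)$ appears twice.
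\end{remark}

\subsection{One sensor and deterministic initial values}

The sensor $h_\e$ depends on $\e$, and $X_0,Z_0$ are random. Both features can be removed with one more slow variable.

Keep ($\mathbf H_b$), ($\mathbf H_\nu$), $\sigma$ and the corresponding $\theta$, but let $Z_0=0$. Take an exponential time $\zeta$ of mean one, an integer $I$ with $\mP(I=j)=2^{-j}$ for $j\geq1$, and a vector $O$ with a density $p_0$ as in {\bf Assumptions 1--2}. These are independent of each other and of the noises. The new slow part on $\mR^{n+1}$ is
\begin{equation}\label{ext}
\check X^\e_t:=(\xi_t+\sigma V_t+L_t,\,0)+(O,I)1_{t\geq\zeta},\qquad\check X^\e_0=0.
\end{equation}
It is observed as in \eqref{sys}, and its homogenized version is obtained by deleting $\xi$. Fix $\chi_0\in\cC^\infty_c((-\frac12,\frac12);[0,1])$ with $\chi_0(0)=1$. The last term of \eqref{ext} is produced by the jump coefficient $\chi_0(x_{n+1})(y,j)$ and a Poisson random measure with the intensity $2^{-j}p_0(y)\dif y$. Its compensator is a bounded smooth drift. So \eqref{ext} solves an equation with Lipschitz coefficients of the form considered in \cite{Q}.

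\begin{theorem}\label{single}
Suppose that $(\mathbf H_b)$ and $(\mathbf H_\nu)$ hold with $\alpha<4/3$. Let $\gamma(\e)>0$ tend to $0$ as $\e\to0$. Then for the system \eqref{ext} there exist $h\in\cC^\infty(\mR^{n+1};\mR^d)$ with $|h|\leq1$ and $\phi\in\cC^\infty_b(\mR^{n+1})$, both independent of $\e$, such that
$$
\limsup_{\e\to0}\frac{\cE^\e_T(h,\phi)}{\gamma(\e)\e^\theta}=\infty.
$$
\end{theorem}

\begin{proof}
Choose sufficiently small $\e_j\downarrow0$ with $\gamma(\e_j)\leq4^{-j}$, and put
$$
h(x,x_{n+1}):=\sum_{j\geq1}\chi_0(x_{n+1}-j)h_{\e_j}(x).
$$
For $f\in\{1,\phi_*\}$ let $f_j(x,x_{n+1}):=f(x)\chi_0(x_{n+1}-j)$. A check marks the objects of the new system.

Before time $\zeta$ the sensor vanishes. Given $\zeta=t$, the first $n$ coordinates at time $t$ are uniform modulo $2\pi\mathbb Z^n$. In that sense they, $Z^\e_t$ and the past observations are independent. Conditioning on $(\zeta,I)$ in \eqref{rho}, we get, for $\e\geq0$,
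$$
\check\rho^\e_T(f_j)=2^{-j}\int_0^Te^{-t}\rho^{\e,j,t}(f)\dif t,\qquad\check\rho^\e_T(1)=e^{-T}+\sum_j\check\rho^\e_T(1_j).
$$
Here $\rho^{\e,j,t}$ is the unnormalized filter at time $T-t$ of Section \ref{sec2}, with the sensor $h_{\e_j}$, evaluated at the path $Y_{t+\cdot}-Y_t$. For $\e>0$ its fast part starts from the centered Gaussian law with covariance $1-e^{-2t/\e}$ times the identity. This law is within $Ce^{-t/\e}$ of $\mu$ in total variation. As \eqref{mom} holds for every initial value, replacing it by $\mu$ changes $\check\rho^\e_T(f_j)$ by at most $C2^{-j}\e$ in $L^2(\mQ)$.

Now let $\e=\e_j$, with $K,\tau,G,\Theta$ as in Subsection \ref{osc}, and write $\phi_j:=(\phi_*)_j$. Theorem \ref{upper} applies to all the sensors $h_{\e_i}$ with the same constant. Together with Lemma \ref{stat} and $\check\rho^0_T(1)\geq e^{-T}$, it gives
\begin{gather*}
\|\check\Delta_T(1)\|_2\leq C\e^\theta,\qquad\|\check\Delta_T(\phi_j)\|_2\leq C2^{-j}\e^\theta,\\
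\|\check\pi^0_T(\phi_j)\|_2\leq C2^{-j}K^{-\alpha/2}.
\end{gather*}
For each $t$, split the integral $G_T$ at the times $t$ and $t+\tau$. The first part is centered and independent of $Y_{t+\cdot}-Y_t$. The second has $L^2$ norm at most $C\sqrt\tau$. The third is the statistic $G_{T-t}$ of the shifted path. By Lemmas \ref{stat} and \ref{Theta},
$$
\big|\mE^\mQ[\check\Delta_T(\phi_j)G_T]\big|\geq2^{-j}\big(c|\Theta|-C\e-C\sqrt\tau\,\e^\theta\big)\geq c2^{-j}\e^\theta.
$$
As in Theorem \ref{sharp}, H\"older's inequality and \eqref{err} now give $\cE^{\e_j}_T(h,\phi_j)\geq c2^{-j}\e_j^\theta$, with $c$ independent of $j$.

The maps $\phi\mapsto\cE^{\e_j}_T(h,\phi)/(\gamma(\e_j)\e_j^\theta)$ are continuous seminorms on the Fr\'echet space $\cC^\infty_b(\mR^{n+1})$. They are not uniformly bounded on the bounded set $\{\operatorname{Re}\phi_j,\operatorname{Im}\phi_j:j\geq1\}$. By the Banach--Steinhaus theorem, they are unbounded at some $\phi$.
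\end{proof}

\begin{remark}\label{remQ}
The system \eqref{ext} satisfies Assumptions 1--3 of \cite{Q}, with the exponent $r=2$ in the dissipativity condition on the fast drift. That condition is printed with $r>2$, which is incompatible with the linear growth also assumed there, so we read it with $r=2$. Take $\sigma=0$. By Remark \ref{remdef}, $\cE^\e_T(h,\phi)$ is then the quantity in \cite[Theorem 3.2]{Q}, and $\theta=\alpha/(4-2\alpha)$ tends to $0$ with $\alpha$. Hence for every $s>0$ there is a system in that class, with a smooth bounded sensor and a smooth test function, whose filtering error is not $O(\e^s)$. We impose no bound on the derivatives of this sensor.
\end{remark}

\section{Conclusion}\label{sec5}

For the additive systems \eqref{sys}, under {\bf Assumptions 1--2}, the worst-case error of the homogenized filter over bounded sensors has the exact order $\e^\theta$, with $\theta$ given by \eqref{theta}. The exponent equals the strong order $1/2$ of averaging at $\alpha=1$ and reaches the weak order $1$ at $\alpha=4/3$. It depends on the correlation only for $\alpha<1$, where an intermediate rank is the worst case. The lower bounds limit any theorem which covers these systems. The upper bounds use that the coefficients of the signal do not depend on the slow variable, and we have not determined the exponent for fully coupled systems.

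\begin{thebibliography}{99}

\bibitem{BNP} R. Beeson, N. S. Namachchivaya and N. Perkowski, Quantitative convergence of the filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise, arXiv:2011.12801.

\bibitem{FGP} F. Flandoli, M. Gubinelli and E. Priola, Well-posedness of the transport equation by stochastic perturbation, \emph{Invent. Math.} 180 (2010), 1--53.

\bibitem{INPY} P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong, Dimensional reduction in nonlinear filtering: a homogenization approach, \emph{Ann. Appl. Probab.} 23 (2013), 2290--2326.

\bibitem{KLS} M. L. Kleptsina, R. Sh. Liptser and A. P. Serebrovski, Nonlinear filtering problem with contamination, \emph{Ann. Appl. Probab.} 7 (1997), 917--934.

\bibitem{Liu} D. Liu, Strong convergence rate of principle of averaging for jump-diffusion processes, \emph{Front. Math. China} 7 (2012), 305--320.

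\bibitem{Q} H. Qiao, Convergence of nonlinear filterings for multiscale systems with correlated L\'evy noises, arXiv:1910.09265; journal version in \emph{Stoch. Dyn.} 23 (2023). Statements and numbering refer to the arXiv version.

\bibitem{T} G. I. Taylor, Dispersion of soluble matter in solvent flowing slowly through a tube, \emph{Proc. Roy. Soc. London Ser. A} 219 (1953), 186--203.

\bibitem{ZFWL} B. Zhang, H. Fu, L. Wan and J. Liu, Weak order in averaging principle for stochastic differential equations with jumps, arXiv:1701.07983.

\bibitem{ZR} Y. Zhang and J. Ren, Data assimilation for a multiscale stochastic dynamical system with Gaussian noise, \emph{Stoch. Dyn.} 19 (2019).

\bibitem{Z} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974), 129--149.

\end{thebibliography}

\end{document}
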